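# Accelerated rates for Riemannian steepest descent with monotone line search under regularity of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent along geodesics with Armijo backtracking is accelerated by drawing its trial step-lengths from one explicit sequence. The sequence restarts when the line search backtracks or the gradient norm halves. The only problem constant used is an upper bound on the Hessian, and the cost decreases at every step. The following bounds hold on every complete Riemannian manifold, with no explicit dependence on dimension or curvature. For a lower-bounded cost with Lipschitz Hessian, an $\varepsilon$-stationary point is found in $O(\varepsilon^{-7/4})$ evaluations, which is the optimal order for deterministic first-order methods. For a geodesically convex cost whose initial level set lies at bounded distance from the minimizers, the gap after $N$ steps is, up to logarithmic factors, $O(N^{-2})$ if the cost is quasi-self-concordant and $O(N^{-3/2})$ if its third derivative is Lipschitz. For the Karcher mean of positive definite matrices we obtain an accelerated linear rate after an explicitly bounded initial phase.

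*Keywords:* Riemannian optimization; Armijo line search; Chebyshev step-lengths; acceleration; Karcher mean.

## 1. Introduction

Gradient methods that change only the step-length are attractive on manifolds, since they carry no momentum between tangent spaces. Iannazzo and Porcelli [9] showed that one of them, the Riemannian Barzilai–Borwein method with nonmonotone line search, competes in practice with trust-region methods. Their convergence theorem gives no rate. On the Karcher mean they also observed that the iteration was both fast and monotone. This raises a general question: how fast can a gradient method be if only its step-length is free and every step must give sufficient decrease?

Usual line searches may need essentially $\varepsilon^{-2}$ steps to reach gradient norm $\varepsilon$, even when the Hessian is Lipschitz [6]. With momentum the order becomes $\varepsilon^{-7/4}$ [5, 12], and Zhou [17] proved this optimal for deterministic first-order methods in high dimension. In Euclidean space, He and Jiang [8] attained this order by step-lengths alone. Liu, Zeng and Zhang [13] did so up to a logarithmic factor, and also gave an accelerated bound with nonincreasing cost for convex functions with Lipschitz Hessian; see also [18]. On manifolds, the momentum method of Criscitiello and Boumal [7] loses logarithmic and curvature-dependent factors. They asked whether the dependence on curvature can be avoided.

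For smooth convex functions, Nesterov's method has gap $O(N^{-2})$, an order that cannot be improved even for quadratics [14]. The silver step-lengths [2] give $O(N^{-1.271\ldots})$, which is optimal among predetermined schedules [10]. Step-lengths alone are known to reach the order $N^{-2}$ for quadratics, through Chebyshev polynomials [16]. Up to logarithms they also reach it for the logistic loss on separable data, with nonmonotone iterates [15].

Our first contribution is an Armijo method with gap $O(N^{-2}\log^cN)$ on convex quasi-self-concordant functions whose initial level set lies at bounded distance from the minimizers. This class [3] includes every logistic regression problem that has a minimizer. We know of no earlier step-length rule with such a rate on this class, even in Euclidean space and without monotonicity. If quasi-self-concordance is replaced by a Lipschitz third derivative, the gap is $O(N^{-3/2}\log^cN)$.

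Secondly, the same method attains the order $\varepsilon^{-7/4}$ for nonconvex costs with Lipschitz Hessian, with no logarithmic or curvature term. This answers the question of [7] for first-order stationary points. It also shows that neither momentum nor nonmonotonicity improves the worst-case order in this class.

Thirdly, we apply the method to the Karcher mean.

The trial steps are built on the ordering of Chebyshev steps due to Lebedev and Finogenov [11]. Agarwal, Goel and Zhang [1] studied its reversal, its partial products and its concatenation over doubling lengths. Restarting when a quadratic model ceases to be valid is an idea we take from [12]. The new ingredients are sparse strings of unit steps inserted at every scale, and estimates showing that the resulting steps pass the Armijo test while the Hessian drifts, in either the absolute or the relative sense.

Section 2 fixes the setting, and Section 3 states the algorithm and the theorems. Section 4 studies the trial steps, and Section 5 proves the theorems. Section 6 treats the Karcher mean, and Section 7 concludes.

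## 2. Preliminaries

Let $\mathcal M$ be a complete, connected, finite-dimensional Riemannian manifold. Let $f:\mathcal M\to\mathbb R$ be smooth, with Riemannian gradient $g$ and $f_*=\inf f>-\infty$. Given $x_0$, we assume throughout that
$$\operatorname{Hess}f\preceq LI\quad\text{on }\Omega=\{x:f(x)\le f(x_0)\},$$
where $L>0$ is known. Each result uses one of the following conditions, required for all tangent vectors $v,w$.

- **(H1)** Lipschitz Hessian: $|\langle(\nabla_v\operatorname{Hess}f)w,w\rangle|\le\rho\|v\|\|w\|^2$ on $\Omega$.
- **(H2)** Quasi-self-concordance: $|\langle(\nabla_v\operatorname{Hess}f)w,w\rangle|\le\beta\|v\|\langle\operatorname{Hess}f\,w,w\rangle$ on $\Omega$.
- **(H3)** Lipschitz third derivative: $|\langle(\nabla^2_{v,v}\operatorname{Hess}f)w,w\rangle|\le\rho_3\|v\|^2\|w\|^2$ on $\mathcal M$.

Convexity always means geodesic convexity. Fix $\gamma\in(0,1/4]$ and $\sigma\in(0,1)$. A step-length $\alpha$ is *accepted* at $x$ if
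$$f(\exp_x(-\alpha g(x)))\le f(x)-\gamma\alpha\|g(x)\|^2 .$$
The letter $C$ denotes constants depending at most on $\gamma$ and $\sigma$, and $c$ denotes absolute exponents. Both may change from line to line.

**Lemma 2.1.** *Let $x\in\Omega$, $g=g(x)\ne0$ and $y(t)=\exp_x(-t\alpha g)$. Let $w(t)$ be the parallel transport of $g$ along $y$. Suppose that*
$$\alpha\langle\operatorname{Hess}f(y(t))w(t),w(t)\rangle\le\tfrac32\|g\|^2$$
*for every $t\in[0,1]$ with $y([0,t])\subset\Omega$. Then $y([0,1])\subset\Omega$ and $\alpha$ is accepted. In particular, every $\alpha\in(0,1/L]$ is accepted.*

*Proof.* Let $t\le1$ be maximal with $y([0,t])\subset\Omega$. Then $t>0$, and Taylor's formula gives $f(y(t))\le f(x)-t\alpha\|g\|^2/4$. So $y(t)$ is interior to $\Omega$, which forces $t=1$. □

## 3. Armijo line search with a fixed sequence of trial steps

For $b\ge1$ put $b^\pm=2b\pm2\sqrt{b^2-b}$. Then $b^-+b^+=b^-b^+=4b$, so
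$$(1-b^-\lambda)(1-b^+\lambda)=1-b\cdot4\lambda(1-\lambda).\tag{3.1}$$
Moreover $1<b^-\le2$, and $b^+/b\in[2,4)$ is increasing in $b$.

Let $r_k=12(k+1)$ and $m_k=100(k+1)^3$. We define finite words $W_k$, starting from $W_0=(1)$. A letter $b$ of $W_k$ is *padded* if $b>m_k^2$ or if its position in $W_k$ is a multiple of $m_k$. The word $W_{k+1}$ is obtained by the substitution
$$b\mapsto(\underbrace{1,\dots,1}_{r_k},\,b^-,\,b^+,\,\underbrace{1,\dots,1}_{r_k})\ \text{ if $b$ is padded},\qquad b\mapsto(b^-,b^+)\ \text{ otherwise}.$$
Each inserted string of ones is a *pad*. The trial sequence is the concatenation
$$(a_1,a_2,\dots)=W_0W_1W_2\cdots=(1,\ 2,\ 2,\ 4-2\sqrt2,\ 4+2\sqrt2,\ \dots).$$
We write $g_N=g(x_N)$ and $\Delta_N=f(x_N)-f_*$.

**Algorithm 1.** *Set $n=1$ and $G=\|g_0\|$. For $N=0,1,2,\dots$, while $g_N\neq0$:*

1. *Find the least integer $j\ge0$ such that $\alpha=\sigma^ja_n/L$ is accepted at $x_N$.*
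2. *Set $x_{N+1}=\exp_{x_N}(-\alpha g_N)$.*
3. *If $j>0$ or $\|g_{N+1}\|\le G/2$, restart by setting $n=1$ and $G=\|g_{N+1}\|$. Otherwise increase $n$ by one.*

We shall see that $a_n\le n^2$. By Lemma 2.1, backtracking from $a_n/L$ therefore takes at most $Cn$ reductions, and a restart follows. So $N$ iterations use $N+1$ gradients and at most $CN$ function values.

**Theorem 3.1.** *Assume (H1).*

*(a) If $\|g_j\|>\varepsilon$ for all $j<N$, then*
$$N\le C\left(\frac{\sqrt{L\Delta_0}}{\varepsilon}+\frac{\Delta_0L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\right).$$

*(b) If $\|g\|^2\ge2\mu(f-f_*)$ on $\Omega$ for some $\mu>0$, and $\Delta_N>0$, then*
$$N\le C\sqrt{\frac L\mu}\left(1+\log\frac{\Delta_0}{\Delta_N}+\Big(\frac{\rho^2\Delta_0}{\mu^3}\Big)^{1/8}\right).$$

**Theorem 3.2.** *Let $f$ be convex, and let every point of $\Omega$ lie within distance $R$ of a minimizer. There is an absolute constant $c$ such that, for $N\ge1$ and $\Lambda=\log^c(N+2)$,*
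$$\Delta_N\le\frac{CLR^2}{N^2}+C\cdot\begin{cases}
\beta LR^3\,\Lambda\,N^{-2}&\text{under (H2)},\\[2pt]
L^{3/4}\rho_3^{1/4}R^{5/2}\,\Lambda\,N^{-3/2}&\text{under (H3)},\\[2pt]
L^{2/3}\rho^{1/3}R^{7/3}\,N^{-4/3}&\text{under (H1)}.
\end{cases}$$

Both proofs rest on two facts. The first $n$ trial steps have sum of order $n^2/L$. The line search can interrupt them only at the price of a substantial decrease of $f$.

## 4. Properties of the trial steps

For an interval $J$ of indices, write
$$\tau(J)=\sum_{i\in J}a_i,\qquad p_J(\lambda)=\prod_{i\in J}(1-a_i\lambda),\qquad T_n=\tau([1,n]).$$
The letters that replace $b$ are its *children*. Its descendants after $l$ substitutions form an interval, its *$l$-block*. Any two blocks are nested or disjoint. The *principal* letter, or index, of an $l$-block is reached by taking the plus child $l$ times.

**Lemma 4.1.** *Consider the $l$-block of a letter $b$ of $W_s$.*

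*(a) Its principal letter lies in $[4^lb/3,\,4^lb]$, its other letters are at most $4^l/2$, and its sum is at least $4^lb$.*

*(b) It has between $2^l$ and $C(s+1)2^l$ letters. The nonprincipal ones have sum at most $C(s+1)4^l$.*

*Consequently, if $n$ is an index of $W_k$ and $k\ge1$, then*
$$2^k\le n\le C2^k,\qquad a_n\le4^k/2,\qquad 4^{k-1}\le T_{n-1}\le T_n\le C4^k.\tag{4.1}$$

*Proof.* (a) If $b=\sin^{-2}t$ with $0<t\le\pi/2$, then $b^+=\sin^{-2}(t/2)$. So the principal letter is at least $4^l/t^2\ge4^lb/3$. The other claims follow from $b^+\le4b$, $b^-\le2$ and $b^-+b^+=4b$.

(b) Let $n_j$ be the length of the $j$-block, and put $m=m_{s+j}$ and $h=\lfloor\log_2m\rfloor$. By (a), a letter of this block exceeding $m^2$ is principal in its $\min\{j,h\}$-block. There are thus at most $1+2n_j/m$ such letters, and at most $2+3n_j/m$ padded letters. Hence
$$2n_j\le n_{j+1}\le2n_j\,(1+3r_{s+j}/m_{s+j})+4r_{s+j}.$$
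Since $\sum_k r_k/m_k<\infty$, we get $n_j\le C(s+1)2^j$. The sum $S_j$ of the nonprincipal letters satisfies $S_0=0$ and $S_{j+1}\le4S_j+n_{j+1}$, which gives the second bound.

Finally, $W_k$ is the $k$-block of $a_1$ and $W_1=(2,2)$. This gives (4.1). □

For $\lambda\in(0,1]$ put $\lambda_0=\lambda$ and $\lambda_{j+1}=4\lambda_j(1-\lambda_j)$. The *level* $l=l(\lambda)$ is the least $l$ with $\lambda_l>1/2$. If $\lambda=\sin^2\theta$ with $0<\theta\le\pi/2$, then $\lambda_j=\sin^2(2^j\theta)$ and $2^l\theta\le\pi/2$. Hence $4^l\lambda<3$.

Call an index $i$ *long* at $\lambda$ if $a_i\lambda>1$. If $\lambda\le1/2$, a long letter exceeds $2$, so it is a plus child. By (3.1) its parent is long at $\lambda_1$. Iterating, a long index $i$ is principal in the $l$-block of an index $i'$ that is long at $\lambda_l$. For long $i<j$, (3.1) also gives
$$|p_{(i,j]}(\lambda)|\le|p_{(i',j']}(\lambda_l)|.\tag{4.2}$$
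The $l$-block of a letter $1$ has no long index, and its polynomial at $\lambda$ is at most $1-\lambda_l<1/2$. Let $z(J)=z(J,\lambda)$ be the number of such blocks contained in $J$.

**Lemma 4.2.** *Let $\lambda\in(0,1]$.*

*(a) For every $n$, we have $|p_{[1,n)}(\lambda)|\le1$ and $(a_n\lambda-1)_+\,p_{[1,n)}(\lambda)^2\le1/16$.*

*(b) For every interval $J$, we have $|p_J(\lambda)|\le2^{-z(J)}(1+3\lambda\tau(J))$.*

*Proof.* (a) Ones and minus children give factors of modulus at most one. By (3.1) and induction on $k$, the polynomial of any prefix of $W_k$ has modulus at most one on $[0,1]$. Likewise $|p_{W_k}(\sin^2\theta)|\le\cos^2(2^k\theta)$. For $n$ in $W_k$ it follows that
$$|p_{[1,n)}(\lambda)|\le\prod_{j<k}\cos^2(2^j\theta)=\frac{\sin^2(2^k\theta)}{4^k\lambda}\le\min\{1,1/t\},\qquad t=4^k\lambda .$$
The second claim is trivial for $n=1$. For $n>1$ it follows from (4.1) and $(t/2-1)/t^2\le1/16$.

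(b) We first prove, by induction on $j$ and for all $\lambda\in[0,1]$, that
$$a_i|p_{(i,j]}(\lambda)|\le(1-\lambda)^{z_0}\max_{[i,j]}a,\tag{4.3}$$
where $z_0$ counts the ones in $(i,j]$. The ones supply the factor $(1-\lambda)^{z_0}$, and an unpaired final minus child may be discarded. If no plus child remains, we are done. Otherwise let the plus children in $(i,j]$ be those of the indices $u,\dots,v$, and put $B=\max_{[u,v]}a$.

If $i$ is the minus child of $u$, then $a_i|1-a_u^+\lambda|\le a_u^-(a_u^+-1)=a_u^+$. The remaining pairs contribute $|p_{(u,v]}(\lambda_1)|\le B/a_u$. The product is at most $B^+$, because $b^+/b$ is increasing.

Otherwise all pairs are complete, and they contribute $|p_{[u,v]}(\lambda_1)|$. If $u=1$, this is at most $1$ by (a). If $u>1$, it is at most $\max\{1,B/a_{u-1}\}$, while $a_i$ equals $1$ or $a_{u-1}^+$. The same monotonicity then bounds the product by $\max\{a_i,B^+\}$. This proves (4.3).

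Claim (b) is clear if $J$ has no long index. Otherwise let $i$ and $j$ be its first and last long indices. The factors outside $[i,j]$ lie in $[0,1]$, and $|1-a_i\lambda|\le4^l\lambda a_{i'}$. By (4.2), (4.3) at $\lambda_l$ and Lemma 4.1(a),
$$|p_J(\lambda)|\le2^{-z(J)}4^l\lambda\max_{[i',j']}a\le2^{-z(J)}\,3\lambda\max_Ja .\qquad□$$

Call $J$ *closed* at $\lambda$ if, whenever it contains the principal index of the $(l+1)$-block of a padded letter, it contains all later indices of that block. None of these later indices is long. Therefore $[i,n)$ is closed at $\lambda$ whenever $n$ is long at $\lambda$.

**Lemma 4.3.** *Let $n$ be an index of $W_k$, let $\lambda\in(0,1]$, and put $s=\max\{k-l(\lambda),0\}$. Then $\lambda T_n\le C4^s$. If $J=[i,n)$ is closed at $\lambda$, at least one of the following holds:*
$$\text{(i)}\ \ \lambda\tau(J)\le C(s+1)^9,\qquad\qquad\text{(ii)}\ \ z(J)\ge12(s-1).$$

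*Proof.* The first claim follows from (4.1) and $4^l\lambda<3$. It gives (i) for bounded $s$, so we may assume $2^{s-1}>5m_s$.

Let $J'$ be the interval of letters whose $l$-blocks meet $J$. It ends in $W_s$ or at the last letter of $W_{s-1}$. In $W_{s-1}W_s$, every pad has length between $12(s-1)$ and $r_s$, and every stretch without ones has length at most $4m_s$. If $J'$ has more than $5m_s$ letters, it therefore contains such a pad strictly between its end letters, and (ii) holds.

Otherwise $J'\subset W_{s-1}W_s$, and its $l$-blocks cover $J$. If $J$ contains the principal index of the $(l+1)$-block of a padded letter, then it contains the blocks of the following pad, and (ii) holds. If not, every principal index of an $l$-block that lies in $J$ descends from a letter of $J'$ not exceeding $4m_s^2$. Lemma 4.1 then gives
$$\tau(J)\le5m_s\big(4m_s^2+C(s+1)\big)4^l,$$
which implies (i). □

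The next lemma measures how the steps amplify errors. Put
$$V_n(\lambda)=\sum_{i<n}a_i\,p_{(i,n)}(\lambda)^2 .$$

**Lemma 4.4.** *For $\lambda\in[0,1]$ and every $n$,*
$$(a_n\lambda-1)_+V_n(\lambda)\le CT_n,\qquad\sum_{i\le n}a_iV_i(\lambda)\le CT_n^2 .$$

*Proof.* Put $t_i=a_i\lambda$. From $V_1=0$ and $V_{i+1}=(1-t_i)^2V_i+a_i$ we obtain
$$\lambda V_{i+1}-1=(1-t_i)^2(\lambda V_i-1)+t_i(t_i-1),\tag{4.4}$$
$$t_iV_i=V_i-V_{i+1}+a_i+t_i(t_i-1)V_i.\tag{4.5}$$

For the first claim let $n$ be long, and use the notation of Lemma 4.3. Then $k=l+s$. Split the indices $i<n$ according to the alternative that holds for $[i,n)$. By Lemma 4.2(b), those of type (ii) contribute at most $C$ to $\lambda V_n$, and those of type (i) at most $C(s+1)^{27}$. If $a_{n'}\le4m_s^2$, it follows that
$$a_n\lambda V_n\le C4^l(s+1)^{33}\le CT_n .$$

If $a_{n'}>4m_s^2$, then $n'$ is the plus child of a padded letter. It is preceded by a pad of length $12s$ and by its minus sibling. By (4.4),
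$$\lambda V_n\le1+\sum_{i<n,\ i\text{ long}}t_i^2\,p_{(i,n)}(\lambda)^2 .$$
The indices before the blocks of that pad contribute at most $C4^{4s}4^{-12s}$. The only other index that can be long is the principal index of the sibling's block. It has $t_i\le6$ and $|p_{(i,n)}(\lambda)|\le1$. Hence $a_n\lambda V_n\le Ca_n\le CT_n$.

For the second claim, if no index up to $n$ is long then $V_i\le T_n$ for all $i\le n$. Otherwise $\lambda>1/T_n$. Summing (4.5) and using the first claim gives $\lambda\sum_{i\le n} a_iV_i\le T_n+C\lambda T_n^2$, as required. □

## 5. Convergence rates

A *run* consists of the iterations between two restarts, or of an initial part of them. Consider a run with $n$ steps, where $n$ is an index of $W_k$. Let $G$ be its initial gradient norm and $D$ its total decrease of $f$. Its first $n-1$ step-lengths are $a_1/L,\dots,a_{n-1}/L$.

Identify the tangent spaces along the run by parallel transport along its geodesics. Let $u_i$ be the gradient, and $H_i$ the Hessian divided by $L$, at the start of step $i$. Let $\bar H_i$ be the average of $\operatorname{Hess}f/L$ along that step. The velocity of a geodesic is parallel, so
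$$u_{i+1}=(I-a_i\bar H_i)u_i\qquad(i<n).\tag{5.1}$$
This identity is exact, which is why no curvature term will appear.

We have $\|u_1\|=G$ and $\|u_i\|>G/2$ for $i\le n$. Put
$$d_i=a_i\|u_i\|^2,\qquad E=\sum_{i<n}d_i .$$
The Armijo condition and (4.1), together with Lemma 2.1 when $n=1$, give
$$D\ge\frac{\gamma E}L,\qquad D\ge\frac{T_nG^2}{CL},\qquad D\ge\frac{n^2G^2}{CL}.\tag{5.2}$$
The next two lemmas give conditions for the inequality
$$a_n\langle u_n,H_nu_n\rangle\le\tfrac43\|u_n\|^2.\tag{R$_n$}$$

### 5.1. Absolute and relative drift of the Hessian

**Lemma 5.1.** *There is an absolute $\eta\in(0,1/6]$ such that (R$_n$) holds whenever $\|\bar H_i-H_n\|\le\eta/T_n$ for all $i<n$.*

*Proof.* Write $T=T_n$ and $e_i=(H_n-\bar H_i)u_i$. Then
$$u_{i+1}=(I-a_iH_n)u_i+a_ie_i,\qquad\sum_{i<n}a_i\|e_i\|^2\le\eta^2E/T^2 .$$
Use an orthonormal eigenbasis of $H_n$, and let hats denote one coordinate, with eigenvalue $\lambda\le1$. If $\lambda\ge0$, the Cauchy–Schwarz inequality gives
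$$|\hat u_j-p_{[1,j)}(\lambda)\hat u_1|^2\le V_j(\lambda)\sum_{i<n}a_i\hat e_i^{\,2}\qquad(j\le n).\tag{5.3}$$
If $\lambda<0$, running the recursion backwards gives
$$|\hat u_j|\le|\hat u_n|+\Big(T\sum_{i<n} a_i\hat e_i^{\,2}\Big)^{1/2}.$$
Sum over $j<n$ with weights $a_j$, and over all coordinates. Lemmas 4.2(a) and 4.4 yield
$$\sqrt E\le\sqrt T\,(\|u_1\|+\|u_n\|)+C\eta\sqrt E .$$
For small $\eta$ this implies $E\le36T\|u_n\|^2$. The same two lemmas and (5.3) now give
$$\|(a_nH_n-I)_+^{1/2}u_n\|\le\tfrac14\|u_1\|+C\eta\sqrt{E/T}\le(\tfrac12+C\eta)\|u_n\| .$$
Since $a_nH_n\preceq I+(a_nH_n-I)_+$, the claim follows for small $\eta$. □

In the rest of this section, $P$ denotes quantities of the form $C(k+1)^c$.

**Lemma 5.2.** *Let $f$ be convex, and suppose that on $\Omega$*
$$|\langle(\nabla_v\operatorname{Hess}f)w,w\rangle|\le\beta\|v\|\Big(\langle\operatorname{Hess}f\,w,w\rangle+\frac L{T_n}\|w\|^2\Big).\tag{5.4}$$
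*There is $P_*=C(k+1)^c\ge2$ such that $P_*\beta E/L\le G$ implies (R$_n$).*

*Proof.* The hypotheses pass to initial parts of the run. By induction we may therefore assume (R$_i$) for $i<n$.

Put $\nu=1/T_n$ and $\ell_i=\beta a_i\|u_i\|/L$. For $i<n$ we have $\ell_i\|u_i\|=\beta d_i/L$ and $\ell_i\le1$. By convexity the geodesics of the run lie in $\Omega$. By (5.4) and Gronwall's inequality, any two values $B,B'$ of $\operatorname{Hess}f/L+\nu I$ along step $i$ satisfy
$$B'\preceq e^{\ell_i}B.\tag{5.5}$$

*Step 1: changing the Hessian inside a matrix function.* For $q\in C^2[0,1]$ put
$$\|q\|_*=\max_{0\le j\le2}\ \sup_{\lambda\in[0,1]}(\lambda+\nu)^j|q^{(j)}(\lambda)| .$$
We claim that
$$\|q(H_{i+1})-q(H_i)\|\le P\ell_i\|q\|_*.\tag{5.6}$$
Let $X=\log(H_{i+1}+\nu I)$ and $Y=\log(H_i+\nu I)$. The logarithm is operator monotone [4], so (5.5) gives $\|X-Y\|\le\ell_i$.

The function $\phi(t)=q(e^t-\nu)$ is defined on an interval of length $\log(1+T_n)\le P$. Extend it to a function with $C^2$ norm at most $C\|q\|_*$ and support of length at most $P$. By Fourier inversion, the bound $\|e^{\mathrm i\xi X}-e^{\mathrm i\xi Y}\|\le|\xi|\|X-Y\|$ and Plancherel's theorem,
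$$\|\phi(X)-\phi(Y)\|\le C\ell_i\int|\xi\hat\phi(\xi)|\,d\xi\le C\ell_i\big(\|\phi'\|_{L^2}+\|\phi''\|_{L^2}\big).$$
This proves (5.6).

*Step 2: telescoping.* Fix an index $e\le n$ of $W_k$ and a weight $\omega\in C^2[0,1]$. Put $q_i=\omega\,p_{[i,e)}$. By (5.1), for $i<e$,
$$\begin{aligned}q_{i+1}(H_{i+1})u_{i+1}-q_i(H_i)u_i={}&a_i\,q_{i+1}(H_{i+1})(H_{i+1}-\bar H_i)u_i\\&+\big[q_i(H_{i+1})-q_i(H_i)\big]u_i .\end{aligned}$$
Let $B=H_{i+1}+\nu I$. By (5.5), $H_{i+1}-\bar H_i=B^{1/2}ZB^{1/2}$ with $\|Z\|\le2\ell_i$. By (5.5) and (R$_i$), $a_i\|B^{1/2}u_i\|^2\le C\|u_i\|^2$. Using (5.6) and summing from any $i_0\le e$, we obtain
$$\|\omega(H_e)u_e\|\le\|q_{i_0}(H_{i_0})u_{i_0}\|+\frac{P\beta}L\sum_{i_0\le i<e}d_iQ_i,\tag{5.7}$$
where
$$Q_i=\|q_i\|_*+\sup_\lambda\sqrt{a_i(\lambda+\nu)}\,|q_{i+1}(\lambda)| .$$

To bound $Q_i$, let $J=[i,e)$. Differentiating $p_J$ a total of $j\le2$ times deletes $j$ factors. This splits $J$ into at most $j+1$ intervals and lowers the total count $z$ by at most $j$. Since $\nu\tau(J)\le1$, Lemma 4.2(b) gives
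$$(\lambda+\nu)^j|p_J^{(j)}(\lambda)|+\sqrt{a_i(\lambda+\nu)}\,|p_{(i,e)}(\lambda)|\le C2^{-z(J)}(1+\lambda\tau(J))^5.\tag{5.8}$$
Under alternative (i) of Lemma 4.3 we have $\lambda\tau(J)\le P$. Under alternative (ii) we have $2^{-z(J)}(1+\lambda T_n)^6\le C$. In particular,
$$Q_i\le P\quad\text{if $\omega=1$ and $J$ is closed at every $\lambda$.}\tag{5.9}$$

Now fix a smooth function $\chi$ with $0\le\chi(t)\le(t-1)_+^{1/2}$, and with equality on the right for $t\ge1.02$. Then $t^j|\chi^{(j)}(t)|\le C\sqrt t$ for $j\le2$. Take $e=n$ and $\omega(\lambda)=\chi(a_n\lambda)$. This weight and its derivatives vanish unless $n$ is long at $\lambda$, and in that case $J$ is closed. So (5.8) and the two alternatives give
$$Q_i\le P\kappa_i,\qquad\kappa_i=1+\sqrt{a_n/\tau([i,n))}.$$
By (5.7) with $i_0=1$ and Lemma 4.2(a),
$$\|\chi(a_nH_n)u_n\|\le\frac G4+\frac{P\beta}L\sum_{i<n}d_i\kappa_i.\tag{5.10}$$

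*Step 3: the steps just before $n$.* We show that $\sum_{i<n}d_i\kappa_i\le PE$. Let $h$ be maximal such that $n$ is principal in its $h$-block. Then $a_n\le2\cdot4^h$, so we may assume $h\ge2$. For $l\le h$, let $j_l$ be the first index of the $l$-block containing $n$; thus $j_0=n$. The interval $[j_l,j_{l-1})$ contains the $(l-1)$-block of a minus child. Lemma 4.1 gives
$$\tau([j_l,j_{l-1}))\ge4^{l-1},\qquad\tau([j_l,n))\le P4^l\qquad(1\le l\le h).\tag{5.11}$$
Hence $\kappa_i\le C$ for $i<j_{h-1}$, and $\kappa_i\le C2^{h-l}$ for $i\in[j_l,j_{l-1})$.

Every interval $[i,j_l)$ with $i\ge j_h$ is closed at every $\lambda$. Indeed, suppose a block has its principal index in this interval and also contains $j_l$. By nestedness it contains $n$, and it either lies in or contains the $h$-block of $n$. In both cases its principal index must be $n$, a contradiction.

By (5.11), some $i_0\in[j_h,j_{h-1})$ has $\|u_{i_0}\|^2\le4^{1-h}E$. For $1\le l<h$, apply (5.7) and (5.9) with $e=j_l$. Since $\beta E/L\le G\le2\|u_{i_0}\|$, we get
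$$\|u_{j_l}\|^2\le P\|u_{i_0}\|^2\le P4^{-h}E .$$

By convexity, the decrease of $f$ over the steps in $J=[j_l,n)$ is at most $\|u_{j_l}\|$ times their total length. The Armijo condition and the Cauchy–Schwarz inequality then give
$$\gamma\sum_{i\in J}d_i\le\|u_{j_l}\|\Big(\tau(J)\sum_{i\in J}d_i\Big)^{1/2}.$$
Thus $\sum_{i\in J}d_i\le\gamma^{-2}\tau(J)\|u_{j_l}\|^2\le P4^{l-h}E$, and
$$\sum_{i<n}d_i\kappa_i\le CE+PE\sum_{l<h}2^{h-l}4^{l-h}\le PE .$$

*Conclusion.* None of the quantities $P$ above depends on $P_*$. For $P_*$ large enough, (5.10) gives $\|\chi(a_nH_n)u_n\|\le0.27G\le0.54\|u_n\|$. Since $t\le1.02+\chi(t)^2$ and $1.02+0.54^2<4/3$, (R$_n$) follows. □

### 5.2. Counting the restarts

**Lemma 5.3.** *Suppose that the last step of the run backtracks.*

*(a) Under (H1), $\rho D^2\ge G^3/C$.*

*(b) If $f$ is convex and satisfies (5.4), in particular under (H2), then $\beta D\ge G/P$.*

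*(c) If $f$ is convex and satisfies (H3), then $\rho_3D^3\ge G^4/P$.*

*Proof.* Let $\alpha$ be the last step-length. Then $\alpha/\sigma\le a_n/L$ was rejected, and $D\ge\gamma\alpha\|u_n\|^2$.

(a) Let $\ell$ be the total length of the first $n-1$ steps, so that $D\ge\gamma\ell G/2$. If $\rho\ell T_n/L>\eta$, multiply this inequality by the second one in (5.2) to obtain the claim.

Suppose that $\rho\ell T_n/L\le\eta$. We show by induction that (R$_j$) holds for all $j\le n$. If the first $j-1$ geodesics lie in $\Omega$, then (H1) and Lemma 5.1 give (R$_j$). By (H1) and Lemma 2.1, every $\alpha'\le a_j/L$ with $6\rho\alpha'^2\|u_j\|\le1$ is then accepted, and its geodesic lies in $\Omega$. For $j<n$ this includes $\alpha'=a_j/L$, so the induction continues.

At $j=n$ we conclude that $6\rho\alpha^2\|u_n\|>\sigma^2$. Hence $\rho D^2\ge\gamma^2\sigma^2\|u_n\|^3/6$.

(b) If $P_*\beta E/L>G$, use (5.2). Otherwise (R$_n$) holds by Lemma 5.2. Consider a trial step $\alpha'\le a_n/L$ with $\beta\alpha'\|u_n\|\le1/15$. By (5.4) and Gronwall's inequality, the left side of the inequality in Lemma 2.1 is at most
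$$\big(\tfrac73e^{1/15}-1\big)\|u_n\|^2\le\tfrac32\|u_n\|^2 .$$
So $\alpha'$ is accepted. Therefore $\beta\alpha\|u_n\|>\sigma/15$, and $\beta D\ge\gamma\sigma G/30$.

(c) Along a unit-speed geodesic with a parallel unit field $w$, the function $\psi=\langle\operatorname{Hess}f\,w,w\rangle$ satisfies $\psi\ge0$ and $|\psi''|\le\rho_3$. Taylor's formula at distance $\pm r$ gives $|\psi'|\le(\psi+\rho_3r^2/2)/r$ for all $r>0$. Thus (5.4) holds with $\beta^2=\rho_3T_n/(2L)$. Square the conclusion of (b), and use $T_n/L\le CD/G^2$ from (5.2). □

**Lemma 5.4.** *Consider consecutive runs with initial gradient norms at least $\varepsilon$ and total decrease at most $\Delta$. If $F$ of them end with backtracking, their total number of steps is at most*
$$C\sqrt{L\Delta(1+F)}\,/\,\varepsilon .$$

*Proof.* Let the $i$-th run have $n_i$ steps, initial gradient norm $G_i$ and decrease $D_i$. A restart without backtracking gives $G_{i+1}\le G_i/2$. Cutting the list after each backtracking run, we find $\sum G_i^{-2}\le\frac43(1+F)\varepsilon^{-2}$. By (5.2), $n_i\le C\sqrt{LD_i}/G_i$. The Cauchy–Schwarz inequality completes the proof. □

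*Proof of Theorems 3.1 and 3.2.* Divide the first $N$ iterations into runs. By (4.1), $P\le C\Lambda$ in each of them. In the setting of Lemma 5.4, Lemma 5.3 bounds $F$ by
$$C\Delta\rho^{1/2}\varepsilon^{-3/2},\qquad C\Lambda\Delta\beta\varepsilon^{-1},\qquad C\Lambda\Delta\rho_3^{1/3}\varepsilon^{-4/3}\tag{5.12}$$
under (H1), (H2) and (H3), respectively, the last two for convex $f$. Taking $\Delta=\Delta_0$ proves Theorem 3.1(a).

For the other claims we may assume $\Delta_N>0$. For each $\Delta=2^j\Delta_N$ with $j\ge1$, group the runs whose initial gap lies in $(\Delta/2,\Delta]$. They are consecutive, and their total decrease is at most $\Delta$.

In Theorem 3.1(b) we may take $\varepsilon=\sqrt{\mu\Delta}$. The group then has at most
$$C\sqrt{L/\mu}\,\big(1+(\rho^2\Delta/\mu^3)^{1/8}\big)$$
steps. Summing over the values $\Delta<2\Delta_0$ gives the claim.

In Theorem 3.2, convexity gives $f-f_*\le R\|g\|$ on $\Omega$, so we may take $\varepsilon=\Delta/(2R)$. The group has at most $CR\sqrt{L(1+F(\Delta))/\Delta}$ steps, where by (5.12) we may take
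$$F(\Delta)=(\rho R^3/\Delta)^{1/2},\qquad\Lambda\beta R,\qquad\Lambda(\rho_3R^4/\Delta)^{1/3}$$
in the three cases. The sum over $j$ is dominated by a geometric series, so
$$N^2\Delta_N\le CLR^2\,\big(1+F(\Delta_N)\big).$$
Solving for $\Delta_N$ gives the three bounds. □

**Remark 5.5.** The convergence theorem of [9] assumes trial step-lengths bounded by a constant $b$. A gradient method with this restriction needs order $\Delta_0/(b\varepsilon^2)$ iterations on a function that has slope $2\varepsilon$ over a long interval. Unbounded trial steps are thus necessary for Theorem 3.1(a).

**Remark 5.6.** The logistic loss $f(x)=\frac1m\sum_{i=1}^m\log(1+e^{\langle v_i,x\rangle})$ on $\mathbb R^d$ satisfies (H2) with $\beta=\max_i\|v_i\|$, and one may take $L=\beta^2/4$. It is strictly convex on the span of the $v_i$ and constant in the orthogonal directions. So $R<\infty$ whenever a minimizer exists.

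**Remark 5.7.** The theorems need no curvature bound. For a given problem, curvature can still affect the size of $L$, $\rho$, $\beta$ and $\rho_3$, as the next section illustrates.

## 6. Computing the Karcher mean

Let $\mathcal M$ be the positive definite matrices of a fixed size, with the metric $\langle U,V\rangle_X=\operatorname{trace}(X^{-1}UX^{-1}V)$ and distance $\delta$. The Karcher mean $K$ of $A_1,\dots,A_m$ minimizes
$$f(X)=\frac1{2m}\sum_{i=1}^m\delta^2(X,A_i).$$
A step of Algorithm 1 has the same form as in [9]:
$$X_{N+1}=X_N\exp\Big(\frac\alpha m\sum_{i=1}^m\log(X_N^{-1}A_i)\Big).$$

**Corollary 6.1.** *For arbitrary data and $X_0$, run Algorithm 1 with $L=1+\sqrt{f(X_0)}$. The cost decreases at every step, and $\frac12\delta^2(X_N,K)\le\Delta_N\le\varepsilon$ after at most*
$$C\Big(L\log^{1/4}(2L)+\sqrt L\,\log(2+\Delta_0/\varepsilon)\Big)$$
*iterations. If the iteration does not terminate, $\delta(X_N,K)$ is strictly decreasing for large $N$.*

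*Proof.* By congruence invariance, derivatives may be computed at $X=I$. Put $Y=\log A$ and $S(V)=YV-VY$, so that $\|S\|\le\sqrt2\,\delta(I,A)$. The Jacobi operator along the geodesic to $A$ is $-S^2/4$. Hence the Hessian of $\frac12\delta^2(\cdot,A)$ is $\varphi(S)$, where
$$\varphi(t)=\frac t2\coth\frac t2=1+\sum_{j\ge1}\frac{2t^2}{t^2+4\pi^2j^2},\qquad 1\le\varphi(t)\le1+\frac{|t|}2 .$$
Averaging over the data gives $\operatorname{Hess}f\succeq I$ everywhere and $\operatorname{Hess}f\preceq LI$ on $\Omega$. In particular, the gradient inequality of Theorem 3.1(b) holds with $\mu=1$.

Along $e^{tV}$ with $\|V\|=1$, the transported gradient of $\frac12\delta^2(\cdot,A)$ is $-Y(t)$, where $Y(t)=\log(e^{-tV/2}Ae^{-tV/2})$. The transported Hessian is $\varphi(S(t))$. Thus $Y'=-\varphi(S)V$, and $\|S'\|\le C(1+\delta)$ with $\delta=\delta(I,A)$.

The derivative of the $j$-th term of the series for $\varphi(S)$ has norm at most
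$$4\|S'\|\,\|S(S^2+4\pi^2j^2)^{-1}\|\le C\|S'\|\min\{1/j,\ \|S\|/j^2\}.$$
Summing over $j$ gives the bound $C(1+\delta)\log(2+\delta)$. On $\Omega$ the average of $\delta^2$ over the data is at most $2L^2$, and $\log(2+\delta)\le\log(2L)+\delta/L$. So (H1) holds with $\rho\le CL\log(2L)$. Since $\Delta_0\le L^2$, Theorem 3.1(b) gives the iteration bound.

For the last claim, put $v=\exp_K^{-1}X_N$, $H=\operatorname{Hess}f(K)$ and $M_j=\langle v,H^jv\rangle$. Lemma 2.1 and strong convexity place every step-length in $[\sigma/L,2]$. For large $N$, Taylor expansion of the Armijo condition gives
$$\alpha\le(2-\gamma)M_2/M_3\le(2-\gamma)M_1/M_2,$$
where the second inequality is Cauchy–Schwarz. Therefore
$$\delta^2(X_{N+1},K)=\|v-\alpha Hv\|^2+O(\|v\|^3)\le\|v\|^2-\gamma\alpha M_1+O(\|v\|^3).$$
This is smaller than $\|v\|^2$ for large $N$. □

For comparison, the standard bound for the constant step-length $1/L$ is $O(L\log(\Delta_0/\varepsilon))$.

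## 7. Conclusions

Under regularity of the Hessian, acceleration is compatible with the steepest descent direction and with sufficient decrease at every step. One sequence of trial steps gives the optimal nonconvex order for Lipschitz Hessians. It also gives Nesterov's order, up to logarithms and the factor $1+\beta R$, for convex quasi-self-concordant costs.

The analysis requires the exponential map and a known bound $L$. Its constants and logarithmic exponents are large, and we make no claim about practical performance. It does not establish the monotonicity observed in [9] for the Barzilai–Borwein steps themselves. We do not know whether the logarithms in Theorem 3.2 can be removed.
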